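# An optimal approximation algorithm for the $K$-prize-collecting multicut problem in trees with submodular penalties in the value oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-prize-collecting multicut problem in trees with submodular penalties, edges of a tree must be removed so that the separated source–sink pairs have total profit at least $K$. The objective is the cost of the removed edges plus a nondecreasing submodular penalty, given by a value oracle, on the pairs left connected. Liu and Li obtained the factor $\frac83+\frac43\kappa+\varepsilon$, where $\kappa$ is the total curvature of the penalty; in the worst case this is $4+\varepsilon$. We give a deterministic polynomial-time algorithm with factor $1/(1-e^{-1/2})<2.542$. We prove, without any complexity assumption, that every smaller constant requires exponentially many oracle queries. For fixed $\varepsilon>0$ we also obtain a curvature-dependent factor, which equals $2+\varepsilon$ whenever $\kappa\le\frac12$. Assuming the unique games conjecture and $P\ne NP$, neither the factor $2$ nor the curvature bound $\frac12$ can be improved in deterministic polynomial time.

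**Keywords:** Multicut in trees; submodular penalties; total curvature; LP rounding; oracle lower bound

## 1. Introduction

Given a graph with edge costs and a list of source–sink pairs, the multicut problem asks for a cheapest edge set whose removal separates every pair. On trees it has a 2-approximation algorithm and contains vertex cover as a special case (Garg et al. 1997). Two ways of relaxing the separation requirement have been studied: demanding only a prescribed total profit from the separated pairs, and charging a penalty for the remaining pairs.

The $K$-prize-collecting multicut problem in trees with submodular penalties ($K$-PCMTS) of Liu and Li (2024) combines the two. The input consists of a tree $T=(V,E)$ with positive edge costs $c_e$, a set $\mathscr P$ of pairs $(s_j,t_j)$ with positive profits $p_j$, a bound $K$, and a nondecreasing submodular function $\pi:2^{\mathscr P}\to\mathbf R_{\ge0}$ with $\pi(\emptyset)=0$. For $M\subseteq E$, let $D_M$ be the set of pairs separated by removing $M$, and let $R_M=\mathscr P\setminus D_M$. The goal is to minimize $c(M)+\pi(R_M)$ subject to $p(D_M)\ge K$.

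### 1.1 Related works

For $\pi\equiv0$, Levin and Segev (2006) and Golovin et al. (2006) obtained the factor $\frac83+\varepsilon$ with unit profits, and Könemann et al. (2011) obtained it with arbitrary profits. Mestre (2008) lowered the factor to $2+\varepsilon$ by merging two optimal solutions of a Lagrangian relaxation.

For $K=0$, Liu and Li (2022) gave a primal-dual 3-approximation algorithm, whose analysis they later refined to $2+\kappa$ (Liu and Li 2024). Threshold rounding also applies in this case: the framework of Li et al. (2015) turns an LP-based 2-approximation for a covering problem into a $1/(1-e^{-1/2})$-approximation for its version with submodular penalties. Sharma et al. (2007) had obtained the same constant for prize-collecting forest problems. There it is not optimal, since Ahmadi et al. (2025) reached the factor 2.

For the full $K$-PCMTS, the best factor we know of is $\frac83+\frac43\kappa+\varepsilon$ (Liu and Li 2024).

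### 1.2 Our results

For $\kappa\in[\frac12,1]$, let $t(\kappa)$ be the unique solution $t\in(0,1]$ of
$$(1-\kappa)t-\ln t=\tfrac12, \tag{1}$$
and define
$$\alpha(\kappa)=\begin{cases}2,&0\le\kappa\le\frac12,\\ 1/(1-\kappa\,t(\kappa)),&\frac12\le\kappa\le1.\end{cases}$$
This function is nondecreasing, with $\alpha(0.75)\approx2.20$, $\alpha(0.9)\approx2.39$ and
$$\alpha^*:=\alpha(1)=\frac1{1-e^{-1/2}}<2.542.$$

We prove three theorems.

- The $K$-PCMTS has deterministic polynomial-time algorithms with factors $\alpha^*$ and, for every fixed $\varepsilon>0$, $\alpha(\kappa)+\varepsilon$ (Theorem 9).
- For unrestricted curvature, every constant factor below $\alpha^*$ requires exponentially many queries to $\pi$. This holds even for randomized algorithms and $K=0$ (Theorem 12).
- Assume the unique games conjecture (UGC) and $P\ne NP$. For each $\kappa>\frac12$, no deterministic polynomial-time algorithm has factor $2+\frac14(\kappa-\frac12)^2$ on all instances of curvature at most $\kappa$ (Theorem 13).

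A proof of the UGC has been announced (OpenAI 2026); we keep it as an explicit hypothesis. Table 1 compares the results.

**Table 1.** Factors for the $K$-PCMTS. Bounds marked † assume the UGC and $P\ne NP$. The bound $2-\varepsilon$ follows from Garg et al. (1997) and Khot and Regev (2008).

| Curvature | Liu and Li (2024) | This paper | Lower bound |
|---|---|---|---|
| at most $\kappa\le\frac12$ | $\frac83+\frac43\kappa+\varepsilon$ | $2+\varepsilon$ | $2-\varepsilon$ † |
| at most $\kappa\in(\frac12,1)$ | $\frac83+\frac43\kappa+\varepsilon$ | $\alpha(\kappa)+\varepsilon$ | $2+\frac14(\kappa-\frac12)^2$ † (this paper) |
| unrestricted | $4+\varepsilon$ | $\alpha^*$ | $\alpha^*-\varepsilon$ (oracle model, this paper) |

The algorithm builds on threshold rounding, on the replacement of each path by one of its two vertical halves (Golovin et al. 2006; Levin and Segev 2006), and on Mestre's merging idea. The additional observation is that rounding at threshold $\theta$ collects more profit than required, by a factor of $1/(1-\theta)$. This surplus allows the profit constraint to be met with $O(1+\log(1/\theta))$ extra edges and no multiplicative loss. The lower bounds hide a periodic cut of a deep tree inside the penalty function.

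Section 2 fixes notation and the relaxation. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2. Preliminaries

Let $n=|V|$ and $m=|\mathscr P|$. We identify a pair with its index $j$ and write $L_j$ for the edge set of its path. We assume that the instance is feasible, with optimal value $OPT$. All data and oracle values are rationals of polynomial encoding length.

Put $a_j=\pi(\{j\})$. The **total curvature** (Conforti and Cornuéjols 1984) is
$$\kappa=1-\min_{j:a_j>0}\frac{\pi(\mathscr P)-\pi(\mathscr P\setminus\{j\})}{a_j},$$
with $\kappa=0$ if $\pi\equiv0$. It can be computed with $2m+1$ queries. The following decomposition is standard; see Iyer et al. (2013).

**Lemma 1.** *Let $\kappa\le\bar\kappa\le1$. Then $\pi(R)\le a(R)$ for all $R\subseteq\mathscr P$, and the function $\pi'(R)=\pi(R)-(1-\bar\kappa)a(R)$ is nonnegative and nondecreasing.*

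*Proof.* By submodularity and the definition of $\kappa$, every marginal value of $j$ lies in $[(1-\bar\kappa)a_j,a_j]$. Add the elements one at a time. □

**Lemma 2.** *The function $\alpha$ is well defined and nondecreasing. For $\kappa\ge\frac12$ it satisfies $2\le\alpha(\kappa)\le2+11(\kappa-\frac12)^2$.*

*Proof.* The left side of (1) decreases strictly in $t\in(0,1]$ and decreases in $\kappa$. It is at least $\frac12$ at $t=e^{-1/2}$ and at most $\frac12$ at $t=1$. Hence $t(\kappa)$ is unique and decreases from $t(\frac12)=1$ to $t(1)=e^{-1/2}$. By (1), $\kappa t=\frac12+y$, where $y=t-1-\ln t$. Since $y$ grows as $t$ decreases, $\alpha$ is nondecreasing.

The power series of the logarithm gives $0\le y\le(1-t)^2/(2t)$. Also $\kappa-\frac12\ge\kappa(1-t)\ge(1-t)/(2t)$. Thus $y\le2(\kappa-\frac12)^2$, and $\alpha(\kappa)-2=2\alpha(\kappa)y\le11(\kappa-\frac12)^2$. □

For $z\in[0,1]^{\mathscr P}$, let $Z_\theta=\{j:z_j>\theta\}$. The Lovász extension of $\pi$ is $\hat\pi(z)=\int_0^1\pi(Z_\theta)\,d\theta$. We use the relaxation
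$$
\begin{aligned}
\min\quad&c\cdot x+\hat\pi(z)\\
\text{s.t.}\quad&x(L_j)+z_j\ge1\quad\forall j\in\mathscr P,\\
&\textstyle\sum_jp_j(1-z_j)\ge K,\\
&x\in[0,1]^E,\quad z\in[0,1]^{\mathscr P}.
\end{aligned}\tag{2}
$$
Its value is at most $OPT$. The function $\hat\pi$ is a maximum of linear functions, and the greedy algorithm finds a maximizing one (Lovász 1983). The ellipsoid method therefore solves (2) exactly in polynomial time (Grötschel et al. 1988). With $\pi'$ as in Lemma 1,
$$\hat\pi(z)=\int_0^1\pi'(Z_\theta)\,d\theta+(1-\bar\kappa)\,a\cdot z. \tag{3}$$

## 3. The $K$-PCMTS

Root $T$ arbitrarily, and call a path **vertical** if one endpoint is an ancestor of the other. Let $c_{\max}$ be the largest edge cost. Subsection 3.1 treats vertical paths with linear penalties, and Subsection 3.2 reduces the $K$-PCMTS to that case.

### 3.1 Instances with vertical paths and the merging algorithm

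A **vertical instance** has a vertical path $Q_j$ for each $j\in\mathscr P$, a set $Z\subseteq\mathscr P$, penalties $\ell_j\ge0$ for $j\in Z$, and a bound $K'$. A set $M\subseteq E$ is **admissible** if it meets $Q_j$ for every $j\notin Z$. Define
$$f(M)=c(M)+\sum_{j\in Z:\,Q_j\cap M=\emptyset}\ell_j,\qquad g(M)=\sum_{j\in Z:\,Q_j\cap M\ne\emptyset}p_j.$$
We assume that $E$ is admissible and that $g(E)\ge K'$. An empty path adds a constant to $f$ and nothing to $g$, so we ignore empty paths in this subsection.

**Lemma 3.** *In polynomial time one can find one of the following:*

*(i) a set $M$ that minimizes $f$ over admissible sets and has $g(M)\ge K'$;*

*(ii) a number $\lambda\ge0$ and sets $M_1,M_2$, both minimizing $f-\lambda g$ over admissible sets, with $g(M_1)<K'\le g(M_2)$.*

*Proof.* For fixed $\lambda$, a minimizer is found by dynamic programming on the tree. A state is a vertex $v$ together with the lowest selected edge above $v$, if there is one. A path with lower endpoint $v$ is met exactly when it contains that edge. Its contribution can therefore be charged at $v$, and the branches below $v$ are independent given the state.

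If the minimizer found for $\lambda=0$ has $g\ge K'$, we have (i). Otherwise scale $f$ and $g$ to be integer valued. For $\lambda>c(E)+\ell(Z)$, every minimizer maximizes $g$ and so has $g\ge K'$. Bisection now gives $\lambda_1<\lambda_2$ with $\lambda_2-\lambda_1<g(E)^{-2}$, and respective minimizers $M_1,M_2$ with $g(M_1)<K'\le g(M_2)$.

The breakpoints of the piecewise linear function $\lambda\mapsto\min(f-\lambda g)$ are rationals with denominators at most $g(E)$. Hence $[\lambda_1,\lambda_2]$ contains exactly one breakpoint, and both sets are minimizers there. □

Suppose that (ii) holds, and let $\Phi$ be the minimum of $f-\lambda g$. Assign each path to its lowest edge. This gives decompositions $f=\sum_ef_e$ and $g=\sum_eg_e$. Here $f_e(M)$ consists of $c_e$ if $e\in M$, plus the penalties of the missed paths assigned to $e$. Similarly, $g_e(M)$ is the part of $g(M)$ that comes from paths assigned to $e$. For $S,F\subseteq E$, put
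$$\tilde f(S)=\sum_{e\in S}f_e(M_2)+\sum_{e\notin S}f_e(M_1),\qquad \tilde g(S)=\sum_{e\in S}g_e(M_2)+\sum_{e\notin S}g_e(M_1),$$
$$M(S,F)=(M_2\cap S)\cup(M_1\setminus S)\cup F.$$

Let $\partial S$ be the set of edges $e$ that have a child edge $e'$ with exactly one of $e,e'$ in $S$. Note that $\partial(E\setminus S)=\partial S$ and $\partial(S\cup S')\subseteq\partial S\cup\partial S'$.

**Lemma 4.** *If $F\supseteq\partial S$, then $M=M(S,F)$ is admissible, $g(M)\ge\tilde g(S\cup\{e\})$ for every $e\in F$, and*
$$f(M)\le\Phi+\lambda\tilde g(S)+2c(F).$$

*Proof.* A vertical path that avoids $F$ lies entirely in $S$ or entirely in $E\setminus S$. So $M$ meets every path that is assigned to an edge of $S$ and met by $M_2$. It also meets every path that is assigned to an edge outside $S$ and met by $M_1$. Hence $M$ is admissible, and
$$f(M)\le\tilde f(S)+c(F),\qquad g(M)\ge\tilde g(S). \tag{4}$$
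If $e\in F$, then $M$ meets all paths assigned to $e$, which gives $g(M)\ge\tilde g(S\cup\{e\})$.

Applying (4) to $E\setminus S$ yields $\Phi\le(\tilde f-\lambda\tilde g)(E\setminus S)+c(F)$. The values of $\tilde f-\lambda\tilde g$ at $S$ and at $E\setminus S$ sum to $2\Phi$. Therefore $\tilde f(S)\le\Phi+\lambda\tilde g(S)+c(F)$, and (4) completes the proof. □

A **branch at $v$** consists of an edge from $v$ to a child, together with all edges below that child.

**Lemma 5.** *Let $w\in\mathbf R^E$ have arbitrary signs, and let $0<\tau\le w(E)$. In polynomial time one can find a vertex $v$, a union $J$ of branches at $v$, and an edge $e\in J$ incident to $v$, such that $w(J)\ge\tau$ and $w(J\setminus\{e\})<2\tau$.*

*Proof.* Let $v$ be a deepest vertex such that the edges below it have weight at least $\tau$. Add branches at $v$ to $J$ one at a time until $w(J)\ge\tau$, and let $e$ be the top edge of the last branch. The earlier branches have total weight less than $\tau$. By the choice of $v$, the edges below $e$ also have weight less than $\tau$. □

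In this lemma, $\partial J$ contains at most the parent edge of $v$, and $\partial(J\setminus\{e\})$ contains at most that edge and $e$.

**Algorithm 1: Merging algorithm**

1. Apply Lemma 3. In case (i), output $M$ and stop.
2. For each $h=1,\dots,n$, start from $S=F=\emptyset$ and perform the following rounds $i=1,\dots,h+1$.
   - Set $r=K'-\tilde g(S)$. Set $\tau=r/2$ if $i\le h$, and $\tau=r$ if $i=h+1$.
   - Give weight $w_{e'}=g_{e'}(M_2)-g_{e'}(M_1)$ to each $e'\notin S$, and weight $0$ to the edges of $S$.
   - Obtain $v,J,e$ from Lemma 5. Add the parent edge of $v$, if any, to $F$.
   - If $w(J)\ge r$, record $M(S\cup(J\setminus\{e\}),F\cup\{e\})$ and pass to the next $h$. Otherwise set $S:=S\cup J$.
3. Output a recorded set with the smallest value of $f$.

**Lemma 6.** *Algorithm 1 runs in polynomial time and outputs an admissible set $M$ with $g(M)\ge K'$. If $\theta\in(0,1)$ and a random admissible set $X$ satisfies $(1-\theta)\mathbf E[g(X)]\ge K'$, then*
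$$f(M)\le\mathbf E[f(X)]+\mathrm{err}(\theta),\qquad\text{where }\ \mathrm{err}(\theta)=\big(6+2\log_2\tfrac1\theta\big)c_{\max}.$$

*Proof.* The running time and case (i) are clear, so consider case (ii) and fix $h$.

Initially $0<r\le K'$. In every round, $w(E)=g(M_2)-\tilde g(S)\ge r\ge\tau$, so Lemma 5 applies. A round that records nothing replaces $r$ by $r-w(J)\in(0,r/2]$. Round $h+1$, if it is reached, records a set.

In the recording round, put $S'=S\cup(J\setminus\{e\})$ and $F'=F\cup\{e\}$. Then $F'\supseteq\partial S'$ and $|F'|\le h+2$. Moreover,
$$\tilde g(S'\cup\{e\})=K'-r+w(J)\ge K',\qquad \tilde g(S')<K'-r+2\tau\le(1+2^{-h})K'.$$
The last inequality holds because $2\tau=r$ in the first $h$ rounds, while $r\le2^{-h}K'$ in round $h+1$. By Lemma 4, the recorded set is admissible and has $g\ge K'$.

Each round that records nothing enlarges $S$, so a run has at most $n$ rounds. A run with $h>n$ would therefore coincide with the run with $h=n$, and we may take $h=\lceil\log_2(1/\theta)\rceil$. Then $\tilde g(S')\le(1+\theta)K'\le\mathbf E[g(X)]$. Since $\Phi\le\mathbf E[f(X)]-\lambda\mathbf E[g(X)]$, Lemma 4 gives
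$$f(M(S',F'))\le\mathbf E[f(X)]+2(h+2)c_{\max}\le\mathbf E[f(X)]+\mathrm{err}(\theta).\qquad\square$$

### 3.2 Approximation algorithm for the $K$-PCMTS

Fix $\bar\kappa$ with $\max\{\kappa,\frac12\}\le\bar\kappa\le1$. The **rounding procedure** has three steps.

(1) Compute an optimal solution $(x,z)$ of (2). Split each $L_j$ at its highest vertex into two vertical paths, and let $Q_j$ be one of maximum $x$-length. Then $x(Q_j)\ge(1-z_j)/2$.

(2) Consider each of the at most $m+1$ distinct sets $Z=Z_\theta$, $\theta\in(0,1)$, and each $\ell\in\{a,(1-\bar\kappa)a\}$. Run Algorithm 1 with $K'=K-p(\mathscr P\setminus Z)$.

(3) Among the outputs, return the one with the smallest $K$-PCMTS objective value. Denote this value by $OUT$.

**Lemma 7.** *The rounding procedure returns a feasible solution. For every $\theta\in(0,1)$,*
$$OUT\le\frac{2\,c\cdot x}{1-\theta}+a\cdot z+\mathrm{err}(\theta), \tag{5}$$
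$$OUT\le\frac{2\,c\cdot x}{1-\theta}+\pi'(Z_\theta)+(1-\bar\kappa)\,a\cdot z+\mathrm{err}(\theta). \tag{6}$$

*Proof.* Let $Z=Z_\theta$ and $\Delta=(1-\theta)/2$, and let $d(v)$ be the $x$-distance of $v$ from the root. Choose $\phi$ uniformly in $[0,\Delta)$. Let $X$ contain the edge from $u$ to its child $v$ exactly when $(d(u),d(v)]$ meets $\phi+\Delta\mathbf Z$. A vertical path of length $s$ is met with probability $\min\{1,s/\Delta\}$, and it is met for every $\phi$ if $s\ge\Delta$.

For $j\notin Z$ we have $x(Q_j)\ge\Delta$, so $X$ is admissible. For $j\in Z$, the path $Q_j$ is met with probability at least $(1-z_j)/(1-\theta)$, and so it is missed with probability at most $z_j$. Consequently,
$$\mathbf E[f(X)]\le\frac{2\,c\cdot x}{1-\theta}+\ell\cdot z,\qquad(1-\theta)\mathbf E[g(X)]\ge\sum_{j\in Z}p_j(1-z_j)\ge K',$$
where the last step uses the profit constraint of (2). In particular, the assumptions of Subsection 3.1 hold, and Lemma 6 applies.

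The output $M$ of Algorithm 1 satisfies $p(D_M)\ge p(\mathscr P\setminus Z)+g(M)\ge K$. It also satisfies $R_M\subseteq Z$ and $c(M)+\ell(R_M)\le f(M)$. For $\ell=a$, the bound $\pi(R_M)\le a(R_M)$ gives (5). For $\ell=(1-\bar\kappa)a$, the bound $\pi(R_M)=\pi'(R_M)+\ell(R_M)\le\pi'(Z)+\ell(R_M)$ gives (6). □

Write $t=t(\bar\kappa)$, $\alpha=\alpha(\bar\kappa)$ and $\nu=\alpha(1-\bar\kappa)t$. Then $\nu+\alpha(1-t)=\alpha(1-\bar\kappa t)=1$, so $\nu\in[0,1]$.

**Lemma 8.** *For every $\delta\in(0,\frac12]$,*
$$OUT\le(\alpha+4\nu\delta)\,OPT+\big(14+2\nu\log_2\tfrac1\delta\big)c_{\max}.$$

*Proof.* Take (5) at $\theta=\delta$ with weight $\nu$, and integrate (6) over $\theta\in(0,1-t)$ with density $\alpha$. The total weight is 1.

By (1), the coefficient of $c\cdot x$ is
$$\frac{2\nu}{1-\delta}-2\alpha\ln t\le2\alpha\big((1-\bar\kappa)t-\ln t\big)+4\nu\delta=\alpha+4\nu\delta.$$
The coefficient of $a\cdot z$ is
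$$\nu+(1-\nu)(1-\bar\kappa)=(1-\bar\kappa)(1+\alpha\bar\kappa t)=\alpha(1-\bar\kappa).$$
The terms with $\pi'$ contribute at most $\alpha\int_0^1\pi'(Z_\theta)\,d\theta$. By (3), these three contributions total at most $(\alpha+4\nu\delta)(c\cdot x+\hat\pi(z))$.

Finally, the coefficient of $c_{\max}$ is at most
$$6+2\nu\log_2\tfrac1\delta+2\alpha\int_0^1\log_2\tfrac1\theta\,d\theta,$$
and the last term is at most $2\alpha^*/\ln2<8$. □

We remove the additive term by the usual enumeration of expensive edges, as in Levin and Segev (2006) and Mestre (2008).

**Algorithm 2: Algorithm for the $K$-PCMTS, with parameters $\bar\kappa$ and $b$**

1. Record every feasible $H\subseteq E$ with $|H|\le b$.
2. For every $H\subseteq E$ with $|H|=b$, do the following.
   - Form a residual instance. Keep only the pairs in $R_H$, replace $K$ by $K-p(D_H)$, and contract $H$ and all edges of cost greater than $\min_{e\in H}c_e$.
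   - If (2) is feasible for this instance, obtain $M$ by the rounding procedure and record $H\cup M$.
3. Output the best recorded solution.

**Theorem 9.** *Let $\pi$ be a nondecreasing submodular function of total curvature $\kappa$, given by a value oracle.*

*(a) With $\bar\kappa=1$ and $b=14$, Algorithm 2 is a deterministic polynomial-time $\alpha^*$-approximation algorithm for the $K$-PCMTS.*

*(b) Let $\varepsilon\in(0,1]$. With $\bar\kappa=\max\{\kappa,\frac12\}$ and $b=14+\lceil2\log_2(4/\varepsilon)\rceil$, it has factor $\alpha(\kappa)+\varepsilon$. Its running time is $n^{O(1+\log(1/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Every recorded set is feasible, and $O(n^b)$ sets $H$ are examined. Let $\rho\ge2$ be the claimed factor and $M^*$ an optimal solution. If $|M^*|\le b$, then $M^*$ is recorded.

Otherwise let $H$ consist of the $b$ most expensive edges of $M^*$. In the residual instance, $M^*\setminus H$ is feasible with value $OPT-c(H)$, and every edge costs at most $c(H)/b$. The conclusions of Lemma 1 remain true when $\pi$ is restricted to subsets of $R_H$.

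Apply Lemma 8, noting that $\nu=0$ in (a) and taking $\delta=\varepsilon/4$ in (b). In both cases the additive term is at most $c(H)$. Hence the value of $H\cup M$ is at most
$$c(H)+\rho\,(OPT-c(H))+c(H)\le\rho\,OPT.\qquad\square$$

## 4. Lower Bounds

Throughout this section $K=0$, so the profits play no role.

### 4.1 The tree and the hidden penalty

Let $G$ be a simple graph on a vertex set $U$. Fix $\eta\in(0,\frac12)$, an integer $N\ge2$, and a multiple $D$ of $N$ with $D\ge N/\eta$.

The vertices of the tree $T_G$ are the words over $U$ of length at most $D+N$. The parent of a word is obtained by deleting its last letter. The edge entering a word of length $i$ has **level** $i$ and cost $(2N/D)|U|^{-i}$.

For $1\le k\le N$, a **$k$-pair** is an ordered pair $(wu,wv)$ such that $|w|\le D$, $u,v\in U^k$, and $u_l$ is adjacent to $v_l$ in $G$ for every $l$. Its path has highest vertex $w$.

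For $C\subseteq U$ and $\phi\in\mathbf Z_N$, let $M_{C,\phi}$ consist of the edges entering words whose length is congruent to $\phi$ modulo $N$ and whose last letter is in $C$. Then
$$c(M_{C,\phi})=2\Big(1+\frac ND\Big)\frac{|C|}{|U|}\le2(1+\eta)\frac{|C|}{|U|}. \tag{7}$$

Given any edge set $M$, take a uniformly random root-to-leaf path. Let $X_i$ indicate that its edge of level $i$ belongs to $M$, and put $\xi=\frac1D\sum_{i=1}^{D+N}\mathbf E[X_i]$. Then $c(M)=2N\xi$.

**Lemma 10.** *Suppose that every independent set of $G$ has at most $(\eta/N)|U|$ vertices, and that $M$ separates all $k$-pairs. Then*
$$\Pr[X_i=\dots=X_{i+k-1}=0]\le\eta\quad(1\le i\le D),\qquad c(M)\ge(1-\eta)\frac{2N}k.$$

*Proof.* Call two words of $U^k$ adjacent if they are adjacent in every coordinate. We show by induction on $k$ that an independent set $I\subseteq U^k$ has density at most $k\eta/N$. The argument uses the splitting of Zhu (2011).

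The case $k=1$ is the hypothesis. For $k>1$, write the elements of $I$ as $(u,v)\in U\times U^{k-1}$. Let $I'$ contain those $(u,v)\in I$ for which no neighbor $u'$ of $u$ has $(u',v)\in I$. For each fixed $v$, the slice of $I'$ is independent in $G$, so $I'$ has density at most $\eta/N$.

For each fixed $u$, the slice of $I\setminus I'$ is independent in $U^{k-1}$. Indeed, suppose that it contains adjacent words $v,v'$. Choose a neighbor $u'$ of $u$ with $(u',v)\in I$. Then $(u',v)$ and $(u,v')$ are adjacent elements of $I$, a contradiction. So $I\setminus I'$ has density at most $(k-1)\eta/N$, which completes the induction.

Now fix a word $w$ of length $i-1$. The words $u\in U^k$ for which the path from $w$ to $wu$ avoids $M$ form an independent set. This proves the first inequality. It follows that $\sum_{l=0}^{k-1}\mathbf E[X_{i+l}]\ge1-\eta$, and averaging over $i=1,\dots,D$ gives $k\xi\ge1-\eta$. □

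Our instances consist of $B$ copies of $T_G$, with the roots identified and all costs divided by $B$. Each copy has its own pairs.

The next lemma follows the method of indistinguishable submodular functions (Svitkina and Fleischer 2011; Vondrák 2013). Let $P$ be the disjoint union of $B$ finite sets, with weights $\omega_j\ge0$ that total $1/B$ on each of them. Let $Y\subseteq P$ be a random set whose intersections with the $B$ sets are independent, and suppose that $\Pr[j\in Y]=q\in(0,1)$ for every $j$. For $\tau>0$ and $R\subseteq P$, define
$$\psi(R)=\min\{\tau,\omega(R)\},$$
$$\psi_Y(R)=\min\Big\{\tau,\ \min\{\omega(R\cap Y),(1+\eta)q\tau\}+\min\{\omega(R\setminus Y),(1+\eta)(1-q)\tau\}\Big\}.$$

**Lemma 11.** *Both functions are nondecreasing, submodular and bounded above by $\omega$. If $R\cap Y=\emptyset$, then $\psi_Y(R)\le(1+\eta)(1-q)\tau$. For each fixed $R$,*
$$\Pr[\psi_Y(R)\ne\psi(R)]\le2\exp\big(-2B(q(1-q)\eta\tau)^2\big).$$

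*Proof.* Sums and truncations at nonnegative constants preserve the class of nondecreasing submodular functions. The two upper bounds follow from the definitions.

Put $y_1=\omega(R\cap Y)/q$ and $y_2=\omega(R\setminus Y)/(1-q)$, so that $\omega(R)=qy_1+(1-q)y_2$. If $y_1,y_2\le(1+\eta)\tau$, the inner truncations have no effect, and $\psi_Y(R)=\psi(R)$. If $y_1,y_2\ge\tau$, both functions equal $\tau$.

A difference therefore forces $|y_1-y_2|>\eta\tau$, that is,
$$|\omega(R\cap Y)-q\,\omega(R)|>q(1-q)\eta\tau.$$
The variable $\omega(R\cap Y)$ is a sum of $B$ independent variables in $[0,1/B]$, and its mean is $q\,\omega(R)$. Hoeffding's inequality gives the stated bound. □

### 4.2 Optimality of the factor $\alpha^*$

**Theorem 12.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. No randomized algorithm that makes at most $2^{\gamma n}$ queries to $\pi$ finds an $(\alpha^*-\varepsilon)$-approximate solution with probability at least $\frac12$ on every instance of the $K$-PCMTS. This holds for $K=0$ and $m=O_\varepsilon(n)$, with no limit on computation time.*

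*Proof.* **Parameters.** For $\Lambda\in(2,4)$, put $\mu_k=\min\{\Lambda,2N/k\}$ for $1\le k\le N$, and $\mu_{N+1}=0$. Let $W_k=\mu_k-\mu_{k+1}\ge0$. Then $\sum_{i<k}W_i=\Lambda-\mu_k$ for $1\le k\le N+1$. Define
$$\Gamma=1+\sum_{k=1}^NW_k\Big(1-\frac kN\Big)=1+\frac1N\sum_{k=1}^N(\Lambda-\mu_k).$$
As $N\to\infty$,
$$\Gamma\to1+\int_{2/\Lambda}^1\Big(\Lambda-\frac2s\Big)ds=\Lambda-1-2\ln\frac\Lambda2.$$
At $\Lambda=2\sqrt e$, this limit is $\Lambda-2=\Lambda/\alpha^*$. We can therefore fix a rational $\Lambda$, then $N$, and then a rational $\eta$, so that
$$\frac{(1-\eta)^2\Lambda}{(1+\eta)(\Gamma+\eta\Lambda)}>\alpha^*-\varepsilon. \tag{8}$$

**The graph.** Let $U=\{0,1\}^d$, and join two vectors if they agree in at most $\eta d$ coordinates. This is a variant of the graphs of Frankl and Rödl (1987).

A nonempty independent set $I$ is at Hamming distance more than $\eta d$ from the set $\bar I$ of its antipodes. So on one of $I,\bar I$, the function $\mathrm{dist}(\cdot,I)$ differs from its mean over $U$ by at least $\eta d/2$, always in the same direction. By the bounded differences inequality (McDiarmid 1989), a one-sided deviation of at least $s$ has probability at most $e^{-2s^2/d}$. Hence $|I|=|\bar I|\le e^{-\eta^2d/2}|U|$.

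Fix $d$ so large that the hypothesis of Lemma 10 on $G$ holds, and fix $D$. From now on only $B$ grows, so $n,m=\Theta(B)$.

**The penalties.** Let $P_k$ be the set of $k$-pairs in all copies, and let $\mathscr P=\bigcup_{k=1}^NP_k$. Independently in each copy, choose $\phi\in\mathbf Z_N$ and a coordinate $r\in\{1,\dots,d\}$ uniformly. Select the edges $M_{C,\phi}$, where $C$ is the set of vectors whose coordinate $r$ is 1. Let $M^\circ$ be the union of the selected sets. By (7), $c(M^\circ)\le1+\eta$.

The $k$ levels used by a $k$-pair include one congruent to $\phi$ with probability $k/N$. The two letters at that level differ in coordinate $r$ with probability at least $1-\eta$. Thus $M^\circ$ separates a pair $j\in P_k$ with some probability $q'_j\ge q_k:=(1-\eta)k/N$.

Put each separated $j\in P_k$ into $Y_k$ independently with probability $q_k/q'_j$. Then $\Pr[j\in Y_k]=q_k$, and different copies are independent.

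Apply Lemma 11 to $P_k$ and $Y_k$, with $\omega_j=1/|P_k|$ and $\tau_k=\eta B/|P_k|$. Note that $\tau_k$ does not depend on $B$. Call the resulting functions $\psi^k$ and $\psi^k_Y$, and set
$$\pi(R)=\sum_{k=1}^N\frac{W_k}{\tau_k}\psi^k(R\cap P_k),\qquad\pi_Y(R)=\sum_{k=1}^N\frac{W_k}{\tau_k}\psi^k_Y(R\cap P_k).$$

**The optimum under $\pi_Y$ is small.** The set $R_{M^\circ}$ avoids every $Y_k$. By Lemma 11,
$$c(M^\circ)+\pi_Y(R_{M^\circ})\le(1+\eta)\Big(1+\sum_kW_k(1-q_k)\Big)\le(1+\eta)(\Gamma+\eta\Lambda). \tag{9}$$

**Every solution under $\pi$ is expensive.** Given $M$, let $k$ be the least index with $|R_M\cap P_k|<\eta B$, or $k=N+1$ if there is none. Each class $i<k$ contributes its full penalty $W_i$, so $\pi(R_M)\ge\Lambda-\mu_k$.

If $k\le N$, then $M$ separates all $k$-pairs in at least $(1-\eta)B$ copies. Lemma 10 gives $c(M)\ge(1-\eta)^2\mu_k$, and this also holds trivially for $k=N+1$. Hence
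$$c(M)+\pi(R_M)\ge(1-\eta)^2\Lambda. \tag{10}$$

**Indistinguishability.** Fix the random bits of the algorithm and run it with the oracle $\pi$. Its queries, together with $R_M$ for its output $M$, form a list of at most $2^{\gamma n}+1$ sets that does not depend on the sets $Y_k$. By Lemma 11 and a union bound, $\pi_Y$ and $\pi$ agree on the whole list with probability at least $1-(2^{\gamma n}+1)\,2N e^{-\Omega(B)}$. For sufficiently small $\gamma$, this tends to 1 as $B\to\infty$.

When they agree, the algorithm also outputs $M$ under $\pi_Y$, and $M$ has the same value under both penalties. By (8)–(10), $M$ is then not $(\alpha^*-\varepsilon)$-approximate for $\pi_Y$. Averaging over the random bits shows that some fixed $\pi_Y$ makes the algorithm fail with probability greater than $\frac12$. □

### 4.3 Optimality of the curvature bound $\frac12$

We use the theorem of Khot and Regev (2008), with vertex weights removed in the usual way by duplicating vertices. Under the UGC, for every $\eta'>0$ it is $NP$-hard to distinguish graphs with a vertex cover of density at most $\frac12+\eta'$ from graphs in which every independent set has density at most $\eta'$.

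**Theorem 13.** *Assume the UGC and $P\ne NP$, and let $\kappa\in(\frac12,1]$. No deterministic polynomial-time algorithm with oracle access to $\pi$ has factor $2+\frac14(\kappa-\frac12)^2$ on all instances of the $K$-PCMTS with $K=0$ and total curvature at most $\kappa$.*

*Proof.* Put $s=2\kappa-1$ and $N=\lceil4/s\rceil$, so that $4\le sN\le5$ and $N\ge4$. We rule out every constant factor below
$$\frac{2+1/N}{1+(1-\kappa)/N+\kappa/N^2}=2+\frac{sN-2\kappa}{N^2+(1-\kappa)N+\kappa}\ge2+\frac{sN/2}{5N^2/4}\ge2+\frac8{25}\Big(\kappa-\frac12\Big)^2. \tag{11}$$
Since $\frac8{25}>\frac14$, it suffices to do this for rational $\kappa$. Let $\eta$ be a sufficiently small positive rational.

**The reduction.** Take a graph from the Khot–Regev problem with $\eta'$ much smaller than $\eta/N$, and compute a maximal matching. The unmatched vertices are independent. If their density exceeds $\eta'$, the case is decided; otherwise delete them. It is therefore $NP$-hard to distinguish the following two cases for a graph $G$ with a given perfect matching, viewed as an involution $\sigma:U\to U$.

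- *Case 1.* $G$ has a vertex cover $C$ with $|C|\le(\frac12+\eta)|U|$.
- *Case 2.* Every independent set of $G$ has at most $(\eta/N)|U|$ vertices.

Take $B=|U|$ copies of $T_G$, with $D$ a constant. Each copy has two kinds of pairs.

- The **hard** pairs are all its $N$-pairs.
- The **soft** pairs are the ordered pairs $(wu,w\sigma(u))$ with $1\le|w|\le D$ and $u\in U^{N-1}$, where $\sigma$ acts on each letter. Such a pair has weight $\omega_j=|U|^{-|w|-(N-1)}/(DB)$.

The soft weights total $1/B$ in each copy. Write $R^{\rm h}$ and $R^{\rm s}$ for the hard and soft parts of $R$. With $\tau=1/N$, define
$$\pi(R)=3|R^{\rm h}|+(1-\kappa)\,\omega(R^{\rm s})+\kappa\,\psi(R^{\rm s}).$$
Define $\pi_Y$ in the same way from $\psi_Y$, with $q=1-1/N$. Under either function, a soft pair has singleton value at most $\omega_j$ and marginal values at least $(1-\kappa)\omega_j$. So both functions have curvature at most $\kappa$.

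The instance has polynomial size, and $\pi$ can be evaluated in polynomial time. Suppose that an algorithm has a factor $\rho$ smaller than the left side of (11). Run it with $\pi$ and evaluate its output.

**Case 1.** Independently in each copy, choose $\phi\in\mathbf Z_N$ uniformly and select $M_{C,\phi}$. This separates all hard pairs. It also separates the set $Y$ of soft pairs with $|w|\not\equiv\phi\pmod N$, where $\phi$ is the value chosen in the pair's copy. Each soft pair belongs to $Y$ with probability $q$, and the soft pairs outside $Y$ have total weight $1/N$. By (7) and Lemma 11, the optimum under $\pi_Y$ is at most
$$A_\eta=(1+\eta)(1+2\eta)+\frac{1-\kappa}N+\frac{(1+\eta)\kappa}{N^2}.$$

The run makes polynomially many queries. For large $|U|$, Lemma 11 therefore provides a $Y$ for which $\pi_Y$ agrees with $\pi$ on all queries and on the set of pairs left connected by the output. Thus the output has value at most $\rho A_\eta$ under $\pi$.

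**Case 2.** We show that every $M$ has value at least $2+1/N-3\eta$ under $\pi$. This is clear if a hard pair remains connected, so assume that none does.

Consider one copy, with its costs and weights multiplied by $B$. Lemma 10 with $k=N$ gives $c(M)\ge2-2\eta$, that is, $\xi\ge(1-\eta)/N$.

For a word $w$ of length $i\in\{1,\dots,D\}$, let $y_w$ be the fraction of words $u\in U^{N-1}$ for which the path from $w$ to $wu$ avoids $M$. Since $\sigma$ is a bijection, the fraction of soft pairs at $w$ that remain connected is at least $\max\{0,2y_w-1\}$. When $w$ lies on the random path, this is at least $X_i(2y_w-1)$. By Lemma 10,
$$\mathbf E[X_iy_w]=\Pr[X_i=1,\ X_{i+1}=\dots=X_{i+N-1}=0]\ge1-\sum_{l=1}^{N-1}\mathbf E[X_{i+l}]-\eta.$$
Averaging over $i$ gives $\omega(R_M^{\rm s})\ge2-2\eta-(2N-1)\xi$. As $c(M)=2N\xi$, we obtain
$$c(M)+\omega(R_M^{\rm s})\ge2-2\eta+\xi\ge2+\frac1N-3\eta.$$

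By averaging over the copies, this bound and the bound $c(M)\ge2-2\eta$ hold for the whole instance. Since $\pi(R_M)\ge\min\{1/N,\omega(R_M^{\rm s})\}$, the claim follows.

For sufficiently small $\eta$, we have $\rho A_\eta<2+1/N-3\eta$. The value of the output then distinguishes the two cases, which contradicts $P\ne NP$. □

## 5. Final Remarks

Theorems 9 and 12 show that $1/(1-e^{-1/2})$ is the best constant factor attainable in polynomial time for the $K$-PCMTS in the value oracle model. Under the UGC and $P\ne NP$, the deterministic approximation threshold for curvature at most $\kappa$ is $2$ when $\kappa\le\frac12$. For $\kappa>\frac12$ it is $2+\Theta((\kappa-\frac12)^2)$, by Lemma 2 and Theorems 9 and 13.

The exact threshold for $\frac12<\kappa<1$ remains open. Theorem 12 does not rule out better factors for explicitly represented penalties, such as coverage functions. Finally, Algorithm 2 uses the ellipsoid method, whereas the algorithm of Liu and Li (2024) is combinatorial. It would be useful to reach the factor $\alpha^*$ with a combinatorial algorithm.
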